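\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\arccosh}{arccosh}

\title{Separating the zero and count components of causal excursion effects without a count distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mobile health intervention can raise a zero-inflated count by making structural zeros rarer or by raising the intensity of the count. The causal excursion effect is the sum of these two components. We ask whether they can be separated when the count distribution is unknown. In a model where treatment rescales the probability of being at risk and thins an arbitrary latent count, both components can be estimated from a micro-randomized trial at the rate $N^{-1/2}$, where $N$ is the total number of decision points. Relative to knowing the count distribution, the efficiency is at least the share of at-risk decision points that fall in the higher-intensity arm, and this constant is sharp. For zero-inflated negative binomial outcomes we obtain the efficiency bound in closed form. The count component remains estimable when neither nuisance function of a doubly robust estimator can be learned, even under unmeasured confounding. For mixed Poisson outcomes its minimax risk is asymptotic to $(2/\pi)\arccos\{(\lambda_-/\lambda_+)^{1/2}\}\,(\log\Gamma)\log\log N/\log N$. Here $\Gamma$ bounds the treatment odds among those at risk, $\lambda_+$ bounds the intensities, and a fixed fraction of the intensities are at least $\lambda_-$.
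\end{abstract}

\section{INTRODUCTION}
\label{intro}

Mobile health apps send prompts in the hope of changing what a person does in the next hour or day. A micro-randomized trial (MRT) randomizes these prompts at $T$ decision points for each of $n$ participants, and its usual target is the causal excursion effect \citep{boruvka,qian}. \citet{liu}, building on \citet{yu}, studied this effect for zero-inflated counts. They defined it as a log ratio of means, proposed doubly robust estimators, and considered bidirectional asymptotics, in which either $n$ or $T$ grows. Double robustness and efficiency for excursion effects are developed further by \citet{shi} and \citet{cheng}.

A zero-inflated count is the product of an at-risk indicator and a count. Its log mean ratio is therefore the sum of a \emph{zero component} and a \emph{count component}. The methods above estimate only the sum. A zero-inflated likelihood \citep{lambert} separates the two, but its answer depends on the assumed count distribution. A hurdle model \citep{mullahy} pools structural zeros with sampling zeros. Semiparametric alternatives \citep{staub,ghosh} are built on regression models in the covariates, which are hard to specify for a long history. Some restriction is needed to separate an extensive from an intensive margin \citep{chenroth}. We restrict how treatment acts and leave the baseline distribution arbitrary.

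We make two contributions. The first is an efficiency theory for the two components in an MRT. We give a sharp bound, valid for every baseline, on the cost of not knowing the count distribution, and we compute that cost exactly for negative binomial counts. This is a counterpart for counts of the adaptivity found by \citet{stein} in two-sample location and scale problems. Thinning cannot be inverted, and exact adaptivity fails.

The second contribution concerns observational data. Doubly robust estimators need at least one nuisance function to be estimable. Without smoothness this is a serious obstacle \citep{ritovbickel,robinsritov}, and under unmeasured confounding the sharp bounds for mean effects do not shrink with the sample size \citep{tan,dorn}. We show that the count component needs neither nuisance function, and we determine its minimax risk, including the constant. It is known for continuous outcomes that light tails can overcome selection \citep{dhault,howard}. Those papers give identification and limiting power, without a minimax rate. For counts the answer is governed by the Poisson noise. Our proof uses the duality between polynomial approximation and moment matching \citep{cailow,wuyang}, together with weighted potential theory \citep{safftotik}.

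Section~\ref{example} describes the motivating trial and Section~\ref{model} sets out the model. Section~\ref{methods} states the results, Section~\ref{numbers} evaluates them numerically, and Section~\ref{discuss} discusses their limits. Proofs are in the appendices.

\section{MOTIVATING EXAMPLE: DRINK LESS}
\label{example}

The Drink Less trial followed 349 users of an alcohol reduction app for 30 days. Each evening a notification was sent with probability $0.6$, and the outcome was the number of screens viewed in the next hour. The outcome is heavily zero-inflated. \citet{liu} estimate a log mean ratio of about $1.1$, a threefold increase.

Such an increase has two readings. Notifications may reach users who would otherwise have ignored the app that evening, or they may lead already receptive users to view more screens. Comparing the proportions of zeros does not decide between these, since a higher intensity also removes zeros. Both mechanisms are present in the simulations of \citet{liu}. There a covariate $Z_t\in\{0,1,2\}$ gives a zero component of $0.1Z_t$ and a count component of $0.1+0.3Z_t$, and the counts are negative binomial with dispersion one.

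\section{THE TWO COMPONENTS OF AN EXCURSION EFFECT}
\label{model}

\subsection{Notations}

Each decision point of each participant gives a \emph{record}. List the $N=nT$ records as $j=1,\dots,N$, in any order that respects time within participants. Record $j$ has treatment $A_j\in\{0,1\}$ and count outcome $Y_j$. The increasing $\sigma$-fields $\F_j$ hold the information that precedes $A_j$, including all earlier records. For independent participants, conditioning on $\F_j$ amounts to conditioning on the participant's own history. All limits are taken as $N\to\infty$, so they cover both $n\to\infty$ and $T\to\infty$.

Participants are always available, as in Drink Less. We assume consistency and sequential ignorability given $\F_j$, so contrasts between $A_j=1$ and $A_j=0$ given $\F_j$ are causal. Write $p_{aj}=\Pr(A_j=a\mid\F_j)$ and $(y)_k=y(y-1)\cdots(y-k+1)$. For a count $L$, the thinned count $q\circ L$ is $\mathrm{Binomial}(L,q)$ given $L$. Thinning is the standard discrete analogue of rescaling \citep{steutel}. The symbol $\preceq$ denotes the positive semidefinite order.

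\subsection{The Model}

\begin{assumption}[Two-part thinning]
\label{thin}
There are $\F_j$-measurable count distributions $F_j$ and numbers $r_{aj},q_{aj}\in(0,1]$ such that, given $\F_j$ and $A_j=a$,
\[
Y_j\overset{d}{=}O\cdot(q_{aj}\circ L),\qquad O\sim\mathrm{Bernoulli}(r_{aj}),\quad L\sim F_j,
\]
with $O$ independent of $(L,q_{aj}\circ L)$. For constants $\theta=(\alpha,\gamma)^\top$,
\[
r_{1j}/r_{0j}=e^{\alpha},\qquad q_{1j}/q_{0j}=e^{\gamma}.
\]
\end{assumption}

We call $\alpha$ the zero component and $\gamma$ the count component. The nuisance quantities $(F_j,r_{0j},q_{0j})$ may depend on the history in any way. Write $w_{aj}=p_{aj}r_{aj}$ for the probability of being in arm $a$ and at risk.

The model contains every zero-inflated mixed Poisson model in which treatment multiplies the at-risk probability by $e^\alpha$ and the intensity by $e^\gamma$. In particular it contains the simulation design described in Section~\ref{example}, at each level of $Z_t$.

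\subsection{Identification}

Let $\mu_{kaj}=\E\{(Y_j)_k\mid\F_j,A_j=a\}$. Since $\E\{(q\circ L)_k\mid L\}=q^k(L)_k$,
\begin{equation}
\label{ident}
\mu_{k1j}=e^{\alpha+k\gamma}\mu_{k0j},\qquad k=1,2,\dots.
\end{equation}
The case $k=1$ is the conditional excursion effect model of \citet{liu}, with effect $\alpha+\gamma$. The case $k=2$ identifies the two components whenever the second factorial moment is positive and finite. It rests on the familiar fact that the ratio of the first two factorial moments, the mean crowding of \citet{lloyd}, is unaffected by extra zeros. The cases $k\geq3$ make the model testable and carry further information.

\section{ESTIMATION WITHOUT A COUNT DISTRIBUTION}
\label{methods}

\subsection{Estimating Both Components in an MRT}

Suppose the $p_{aj}$ are known. Fix $K\geq2$ and let $U_j(\theta)$ have coordinates $(Y_j)_k\exp\{-A_j(\alpha+k\gamma)\}$, $k=1,\dots,K$. We apply the G-estimation approach of \citet{yu} and \citet{liu} to all $K$ coordinates:
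\begin{equation}
\label{ee}
m_j(\theta)=\frac{A_j-p_{1j}}{p_{1j}p_{0j}}\,D_j\{U_j(\theta)-h_j\}.
\end{equation}
The $2\times K$ matrix $D_j$ and the vector $h_j$ are $\F_j$-measurable. They may be fitted to earlier records by any method. Put
\[
\widetilde\phi_k=\log\frac{\sum_jA_j(Y_j)_k/p_{1j}}{\sum_j(1-A_j)(Y_j)_k/p_{0j}},\qquad
\widetilde\theta=(2\widetilde\phi_1-\widetilde\phi_2,\ \widetilde\phi_2-\widetilde\phi_1)^\top .
\]
With $\dot m_j=\partial m_j/\partial\theta^\top$, define
$\widehat\theta=\widetilde\theta-\{\sum_j\dot m_j(\widetilde\theta)\}^{-1}\sum_jm_j(\widetilde\theta)$.

\begin{assumption}
\label{reg}
There are $c,C>0$ such that $p_{aj}\geq c$ and $\|D_j\|+\|h_j\|+\E(Y_j^{4K}\mid\F_j)\leq C$. With probability tending to one, $N^{-1}\sum_j\mu_{k0j}\geq c$ for $k=1,2$. At the true $\theta$, the averages $N^{-1}\sum_j\E(\dot m_j\mid\F_j)$ and $N^{-1}\sum_j\E(m_jm_j^\top\mid\F_j)$ converge in probability to constant matrices $B$ and $\Sigma$, with $B$ invertible.
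\end{assumption}

\begin{theorem}[Bidirectional asymptotics]
\label{clt}
Under Assumptions~\ref{thin} and~\ref{reg}, $N^{1/2}(\widehat\theta-\theta)$ converges in distribution to $\mathrm{MVN}(0,B^{-1}\Sigma B^{-\top})$.
\end{theorem}

The proof, in Appendix~\ref{appA}, is a standard martingale argument. We next ask how much precision such estimators give up.

\subsection{The Cost of Not Knowing the Count Distribution}

The nuisance quantities vary freely between histories, so we make the comparison one history at a time. Consider independent copies of $(A,Y)$ from Assumption~\ref{thin}, and drop the index $j$. Suppose that $p_a,r_a,q_a\in(0,1)$, $\E L<\infty$ and $\Pr(L\geq2)>0$.

Let $V$ be the semiparametric variance bound for $\theta$ when $(F,r_0,q_0)$ is unknown. Let $V_F$ be the Cram\'er--Rao bound when $F$ is known and only $(r_0,q_0)$ is unknown. For negative binomial $F$, the matrix $V_F$ is the asymptotic variance of the zero-inflated negative binomial maximum likelihood estimator with known dispersion.

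\begin{theorem}[Efficiency for every baseline]
\label{price}
Let $a^*$ be an arm with the larger $q_a$, and let $\varpi=w_{a^*}/(w_0+w_1)$. Then
\[
V_F\preceq V\preceq \varpi^{-1}V_F ,
\]
and $V=V_F$ if $\gamma=0$. For any given $p_a$ and $r_a$, the factor $\varpi^{-1}$ cannot be reduced.
\end{theorem}

With the Drink Less randomization probability and $\alpha,\gamma\geq0$, for example, $\varpi\geq0.6$ whatever the count distribution. The loss is often much smaller, as the next result shows.

Suppose that $q_a\circ L$ is negative binomial with mean $\lambda_a$ and variance $\lambda_a+\lambda_a^2/\kappa$. Put $\rho_a=\lambda_a/(\kappa+\lambda_a)$ and, for $k\geq1$,
\[
z_{ak}=w_a\binom{\kappa+k-1}{k}\rho_a^k,\qquad
v_k=\frac1{z_{0k}}+\frac1{z_{1k}},\qquad
v_0=\frac{1-r_0}{w_0}+\frac{1-r_1}{w_1}.
\]
Define
\[
\mathcal V(v)=\begin{pmatrix}v_0+v&-v\\-v&v_1+v\end{pmatrix},\qquad
\xi_k=\frac{A-p_1}{p_1p_0}\sum_{i=1}^k(-1)^{i+1}\binom ki\left\{\frac{(Y)_i\,e^{-A(\alpha+i\gamma)}}{\mu_{i0}}-1\right\}.
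\]

\begin{theorem}[Efficiency bound for negative binomial counts]
\label{zinb}
In this setting $V=\mathcal V(v_*)$ and $V_F=\mathcal V(v_F)$, where
\[
v_*=\Big(\sum_{k\geq2}v_k^{-1}\Big)^{-1},\qquad
v_F=\sum_{a=0}^1\Big(\sum_{k\geq2}z_{ak}\Big)^{-1}.
\]
Let $v_{*K}=(\sum_{k=2}^Kv_k^{-1})^{-1}$ and $\xi_{*K}=v_{*K}\sum_{k=2}^K\xi_k/v_k$. Then $\psi_K=(\xi_{*K},\,\xi_1-\xi_{*K})^\top$ is an influence function for $\theta$. Its variance $V_K=\mathcal V(v_{*K})$ decreases to $V$ as $K\to\infty$. If $\kappa=1$, then $V\preceq\cosh^2(\gamma/2)\,V_F$.
\end{theorem}

Theorems~\ref{price} and~\ref{zinb} are proved in Appendix~\ref{appB}.

\begin{remark}
The function $V_K^{-1}\psi_K$ has the form \eqref{ee}. A fitted zero-inflated negative binomial working model can therefore supply $D_j$ and $h_j$, and Theorem~\ref{clt} does not require that model to be correct. If it is correct and the true values are used, the asymptotic variance is $(\lim N^{-1}\sum_jV_{K,j}^{-1})^{-1}$, where $V_{K,j}$ is $V_K$ at the history of record $j$.
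\end{remark}

\begin{remark}
The efficient influence function for the total $\alpha+\gamma$ is $\xi_1$, which uses only the mean. For negative binomial counts at a given history, the higher moments thus inform the split but not the total.
\end{remark}

\subsection{Estimating the Count Component Without Either Nuisance Function}
\label{hidden}

We now let the $p_{aj}$ be unknown and allow $\F_j$ to contain variables that are never recorded. The zero component is then lost: a hidden dormant state that is rarely treated can produce the same data as $\alpha>0$. The count component behaves differently.

Fix constants $\Gamma>1$, $\bar\gamma>0$, $0<\delta<1/2$, $0<\lambda_-<\lambda_+\leq\infty$, $\nu>0$ and $C_0>e^{\nu\lambda_-}$.

\begin{assumption}
\label{class}
There are $\F_j$-measurable $\lambda_j\geq0$ and $r_{aj}\in[0,1]$, and a constant $\gamma\in[-\bar\gamma,\bar\gamma]$, with the following properties.
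\begin{enumerate}
\item[(i)] Given $\F_j$ and $A_j=a$, the outcome is $\mathrm{Poisson}(\lambda_je^{a\gamma})$ with probability $r_{aj}$ and zero otherwise.
\item[(ii)] $\Gamma^{-1}w_{0j}\leq w_{1j}\leq\Gamma w_{0j}$.
\item[(iii)] With probability at least $1-1/\log N$, $\sum_jw_{0j}\one(\lambda_j\geq\lambda_-)\geq\delta N$.
\item[(iv)] $\lambda_j\leq\lambda_+$ and $\E e^{\nu\lambda_j}\leq C_0$.
\end{enumerate}
\end{assumption}

Let $\mathcal P_N$ be the set of laws satisfying Assumption~\ref{class}. Since $\lambda_j$ may be hidden, the observed counts are zero-inflated mixed Poisson with an unknown mixing law. The case $\lambda_+=\infty$ admits negative binomial counts. Condition (ii) is overlap among those at risk, and (iii) ensures that some counts are nonzero. The zero component need not be constant, and no stationarity or mixing is assumed.

Put $k_N=\log N/\log\log N$ and
\[
\tau(R)=\frac2\pi\arccos(R^{-1/2})\quad(1\leq R<\infty),\qquad\tau(\infty)=1.
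\]

\begin{theorem}[Exact minimax risk]
\label{minimax}
With the infimum taken over all estimators based on $(A_j,Y_j)_{j\leq N}$,
\[
\lim_{N\to\infty}\ k_N\,\inf_{\widehat\gamma}\sup_{P\in\mathcal P_N}\E_P|\widehat\gamma-\gamma|
=\tau(\lambda_+/\lambda_-)\log\Gamma .
\]
\end{theorem}

The proof is in Appendices~\ref{appC} and~\ref{appD}. The estimators use the unweighted sums $S_{ak}=\sum_j\one(A_j=a)(Y_j)_k$. Treatment multiplies the $k$th factorial moment by $e^{k\gamma}$, whereas confounding changes it by a factor of at most $\Gamma$ for every $k$. Hence the confounding bias of
\begin{equation}
\label{fac}
\widehat\gamma_{\mathrm{fac}}=k^{-1}\log(S_{1k}/S_{0k})
\end{equation}
is at most $(\log\Gamma)/k$. Taking $k$ just below $k_N$ is optimal when $\lambda_+=\infty$.

When $\lambda_+<\infty$, the largest count in the sample is at most $\{1+o_P(1)\}k_N$, so sample factorial moments of higher order vanish. Nevertheless, the $m$th moment of the intensity can be estimated with small relative error for $m$ almost as large as $k_N/\tau(\lambda_+/\lambda_-)$. A signed combination of the lower factorial moments does this, and it gives the optimal estimator \eqref{ext}. Neither estimator requires $\Gamma$ or any covariate.

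\begin{remark}
\label{recorded}
The lower bound uses only laws with $r_{0j}=r_{1j}$, for which $\gamma$ is the whole excursion effect. It continues to hold when the confounder is recorded but the two nuisance functions are arbitrary functions of it (Appendix~\ref{appD}). Theorem~\ref{minimax} therefore also gives the minimax risk for a constant conditional excursion effect in this submodel, without unmeasured confounding and without smoothness.
\end{remark}

\begin{remark}
Suppose the count component varies between records within a fixed interval in $[-\bar\gamma,\bar\gamma]$. The same proof shows that \eqref{fac} lies within $\{\log\Gamma+o_P(1)\}/k$ of that interval. In particular, confounding and effects on the zeros cannot create a count component in the limit.
\end{remark}

\section{NUMERICAL ILLUSTRATION}
\label{numbers}

The numbers in this section are computed from formulas; we report no simulations or data analysis. Take the outcome model of Scenario (1) in \citet{liu} at $Z_t=2$, so that $\kappa=1$, $\lambda_0=2.4$, $r_0=e^{-0.84}$ and $(\alpha,\gamma)=(0.2,0.7)$. A hurdle analysis splits the total effect as $(0.36,0.54)$. A zero-inflated Poisson fit converges to about $(0.32,0.58)$. The estimator $\widehat\theta$ converges to $(0.2,0.7)$.

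\begin{table}[ht]
\centering
\caption{Asymptotic variances at $Z_t=2$, with $p_1=1/2$}
\label{tab}
\begin{tabular}{lccccc}
\toprule
&$V_2$&$V_5$&$V_{10}$&$V$&$V_F$\\
\midrule
Zero component&19.2&9.9&8.5&8.3&8.1\\
Count component&26.0&16.6&15.3&15.0&14.8\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} shows that two moments, although enough for identification, more than double the variance for the zero component. By contrast, the bound $V$ exceeds the parametric variance by less than $3\%$ for each component.

In Theorem~\ref{minimax}, $\tau(2)=1/2$ and $\tau(4)=2/3$. At these intensity ratios the optimal estimator improves the guarantee for \eqref{fac} by a half and a third. The rate itself is slow: $1/k_N\approx0.24$ at the size of Drink Less, and the limit should not be read as an accurate approximation there.

\section{DISCUSSION}
\label{discuss}

The two components of an excursion effect on a zero-inflated count can be separated without choosing a count distribution. In an MRT the cost is bounded by a sharp constant, and it vanishes when the count component is zero. Without randomization the zero component is confounded, while the count component can still be estimated at the logarithmic rate of Theorem~\ref{minimax}.

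These conclusions rest on a model for how treatment acts, which is stronger than a model for the mean. In an MRT it can be checked through \eqref{ident}. In Section~\ref{hidden} it must hold in the upper tail, where checks have little power.

Three questions remain. We approach the efficiency bound at negative binomial baselines, but we have not constructed one estimator that attains it at all baselines. We have treated constant conditional effects, and the minimax constant with continuous moderators is open. Finally, marginal versions of the two components could be defined when the conditional ones vary, and their efficiency theory would be different.

\appendix

\section{Proof of Theorem~\ref{clt}}
\label{appA}

For $k=1,2$, the numerator and denominator in $\widetilde\phi_k$ differ from $\sum_j\mu_{k1j}$ and $\sum_j\mu_{k0j}$ by martingales of variance $O(N)$. These two sums are of order $N$ with probability tending to one, and their ratio is $e^{\alpha+k\gamma}$ by \eqref{ident}. Thus $\widetilde\theta-\theta=O_P(N^{-1/2})$.

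Near $\theta$, the first and second derivatives of $m_j$ are bounded by a constant times $1+Y_j^K$. A martingale variance bound and the mean value theorem give $N^{-1}\sum_j\dot m_j(\widetilde\theta)\to B$ in probability. Taylor expansion about $\widetilde\theta$ then gives
\[
\widehat\theta-\theta=-\Big\{\sum_j\dot m_j(\widetilde\theta)\Big\}^{-1}\Big\{\sum_jm_j(\theta)+O_P(1)\Big\}.
\]
By \eqref{ident}, $\E\{U_j(\theta)\mid\F_j,A_j\}$ does not depend on $A_j$, so $\E\{m_j(\theta)\mid\F_j\}=0$. The conditional fourth moments of $m_j(\theta)$ are bounded, which gives the Lindeberg condition, and the average conditional variance tends to $\Sigma$. The martingale central limit theorem \citep[Corollary 3.1]{hall} completes the proof. \qed

\section{Proofs of Theorems~\ref{price} and~\ref{zinb}}
\label{appB}

We use two standard facts \citep[Chapter 25]{vdv}. Observed-data scores are conditional expectations of complete-data scores. The variance bound is the smallest variance of an influence function, that is, of a mean-zero, square-integrable function that is orthogonal to the nuisance scores and has identity covariance with the score for $\theta$. As $p_1$ is known, we may restrict attention to influence functions with $\E(\psi\mid A)=0$.

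\paragraph{Scores.}
Write $Z=q_A\circ L$ and $Y=OZ$, and let $\E_a$ denote expectation given $A=a$. In arm $a$, the complete-data score for $(\log r_a,\log q_a)$ is
\[
\Big(\frac{O-r_a}{1-r_a},\ \frac{Z-q_aL}{1-q_a}\Big)^{\!\top}.
\]
Let $\ell_a(Y)$ be its conditional expectation given $Y$, and put $J_a=\E_a\ell_a\ell_a^\top$. For square-integrable $g$ with $g(0)=0$, conditioning on $L$ gives
\begin{equation}
\label{cov}
\E_a(g\ell_a^\top)=\Big(\E_ag,\ \ r_a\,\E\big[q\,\partial_q\E\{g(q\circ L)\mid L\}\big]_{q=q_a}\Big).
\end{equation}
The score for $\theta$ is $A\ell_1(Y)$. The nuisance scores are $\ell_A(Y)$ and, when $F$ is unknown, $\E\{b(L)\mid A,Y\}$ for bounded mean-zero $b$. For mean-zero $\psi$, orthogonality to the latter means that $\E(\psi\mid L)=0$.

The matrix $J_a$ is nonsingular. To see this, put $Q(u)=1-\E(1-u)^L$ and take $g(y)=1-(1-u/q_a)^y$ in \eqref{cov}, for $0<u<q_a$. The result is $r_a(Q(u),uQ'(u))$. A singular $J_a$ would make $uQ'(u)/Q(u)$ constant. The constant is one, by letting $u\to0$, so $Q$ would be linear. This contradicts $\Pr(L\geq2)>0$.

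When $F$ is known the two arms have separate parameters, so
\[
V_F=J_0^{-1}/p_0+J_1^{-1}/p_1 .
\]
That model is a submodel, and hence $V_F\preceq V$.

\paragraph{The upper bound in Theorem~\ref{price}.}
Relabel the arms so that $a^*=1$. Put $e_1=(1,0)^\top$ and
\[
g_0(y)=J_0^{-1}\{\ell_0(y)-\ell_0(0)\},\qquad
g_1(y)=\frac{r_0}{r_1}\,\E g_0\{(q_0/q_1)\circ y\}.
\]
Both functions vanish at zero. Since $\E_0g_0\ell_0^\top=I$, \eqref{cov} gives $\E_0g_0=e_1$. Thinnings compose, so for all $s$ near one,
\[
r_1\E[g_1\{(sq_1)\circ L\}\mid L]=r_0\E[g_0\{(sq_0)\circ L\}\mid L].
\]
By Jensen's inequality,
\begin{equation}
\label{jensen}
\E_1g_1g_1^\top\preceq\frac{r_0}{r_1}\E_0g_0g_0^\top=\frac{r_0}{r_1}(J_0^{-1}+e_1e_1^\top).
\end{equation}
Thus \eqref{cov} applies to $g_1$, and it gives $\E_1g_1=e_1$ and $\E_1g_1\ell_1^\top=I$. It follows that
\[
\psi=\frac{A}{p_1}\{g_1(Y)-e_1\}-\frac{1-A}{p_0}\{g_0(Y)-e_1\}
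\]
satisfies $\E(\psi\mid L)=0$, $\E(\psi\ell_A^\top)=0$ and $\E(\psi A\ell_1^\top)=I$. So $\psi$ is an influence function, and by \eqref{jensen},
\[
V\preceq\Big(1+\frac{w_0}{w_1}\Big)\frac{J_0^{-1}}{p_0}+\Big(\frac{r_0}{r_1}-1\Big)\frac{e_1e_1^\top}{p_1}.
\]
The complete-data information in arm $1$ is diagonal, with first entry $r_1/(1-r_1)$, and it dominates $J_1$. Hence $(r_0/r_1-1)e_1e_1^\top\preceq(1/r_1-1)e_1e_1^\top\preceq J_1^{-1}$. Since $1+w_0/w_1=\varpi^{-1}$, we obtain $V\preceq\varpi^{-1}V_F$.

Now let $\gamma=0$. For $y\geq1$ we have $\ell_a(y)=(1,s(y))^\top$, where $s(y)=q\,\partial_q\log\Pr(q\circ L=y)$ is the same in both arms. The coordinates of $g_0$, and so of $g_1=(r_0/r_1)g_0$, lie in the span of $\one(y>0)$ and $s(y)\one(y>0)$. After centering in arm $1$, this span contains the two coordinates of $\ell_1$ and therefore equals their span. Thus $g_1-e_1=J_1^{-1}\ell_1$ and $\E\psi\psi^\top=V_F$. Sharpness is proved below.

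\paragraph{Proof of Theorem~\ref{zinb}.}
The Meixner polynomials
\[
M_{ak}(y)=\sum_{i=0}^k(-1)^i\binom ki\frac{(y)_i}{\E_a(Z)_i},\qquad k\geq0,
\]
are orthogonal under the law of $Z$ in arm $a$. They satisfy $M_{ak}(0)=1$ and $\E_aM_{ak}(Z)^2=\{\binom{\kappa+k-1}{k}\rho_a^k\}^{-1}$ \citep[Section 9.10]{koekoek}. They are complete, because $Z$ has an exponential moment. Let $M_k^L$ be the corresponding polynomials for $L$, which is also negative binomial.

Put $\zeta_{ak}=(1-M_{ak})/r_a-1$ for $k\geq1$. Then $\xi_k=A\zeta_{1k}/p_1-(1-A)\zeta_{0k}/p_0$, and direct calculation gives
\begin{gather*}
\E_a\zeta_{ak}=0,\qquad
\E_a(\zeta_{ak}\zeta_{al})/p_a=(1-r_a)/w_a+\one(k=l)/z_{ak},\\
\E_a\{\zeta_{ak}(Y)\mid L\}=-M_k^L(L),\qquad
\E_a(\zeta_{ak}\ell_a^\top)=\sum_{i=1}^k(-1)^{i+1}\binom ki(1,i)=(1,\one(k=1)).
\end{gather*}

The $L_2$ norms under $Y$ and $Z$ are equivalent, and evaluation at zero is continuous in both. Expand a square-integrable function in the $M_{ak}$, subtract its value at zero, and center. This shows that every mean-zero function in arm $a$ has the form $\sum_{k\geq1}d_{ak}\zeta_{ak}$ with $\sum_kd_{ak}^2/z_{ak}<\infty$. As $\sum_kz_{ak}<\infty$, the coefficients are absolutely summable.

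An influence function for $x(\alpha+\gamma)+y\alpha$ can therefore be written as
\[
\frac A{p_1}\sum_kd_{1k}\zeta_{1k}-\frac{1-A}{p_0}\sum_kd_{0k}\zeta_{0k}.
\]
When $F$ is known, the constraints are $d_{a1}=x$ and $\sum_{k\geq2}d_{ak}=y$ for each $a$. The variance is
\[
v_0(x+y)^2+v_1x^2+\sum_{a=0}^1\sum_{k\geq2}d_{ak}^2/z_{ak}.
\]
By the Cauchy--Schwarz inequality, the minimum of the last term is $v_Fy^2$.

When $F$ is unknown, $\E(\psi\mid L)=0$ adds the constraint $\sum_k(d_{1k}-d_{0k})M_k^L=0$. By orthogonality, $d_{1k}=d_{0k}=d_k$ for all $k$. The last term is then $\sum_{k\geq2}v_kd_k^2$, whose minimum $v_*y^2$ occurs at $d_k=yv_*/v_k$. Restricting to $k\leq K$ gives $\psi_K$ and $v_{*K}$. Finally, $\alpha$ and $\gamma$ correspond to $(x,y)=(0,1)$ and $(1,-1)$, which gives the matrix $\mathcal V$.

For the last claim, let all sums run over $k\geq2$. By the Cauchy--Schwarz inequality,
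\[
\frac1{v_*}=\sum\frac{z_{0k}z_{1k}}{z_{0k}+z_{1k}}\geq\frac{\{\sum(z_{0k}z_{1k})^{1/2}\}^2}{\sum z_{0k}+\sum z_{1k}},
\qquad\text{so}\qquad
\frac{v_F}{v_*}\geq\frac{\{\sum(z_{0k}z_{1k})^{1/2}\}^2}{\sum z_{0k}\sum z_{1k}}.
\]
For $\kappa=1$, write $\lambda_a=\sinh^2u_a$ with $u_a>0$. The right side equals
\[
\frac{(1-\rho_0)(1-\rho_1)}{\{1-(\rho_0\rho_1)^{1/2}\}^2}=\frac1{\cosh^2(u_1-u_0)}.
\]
Since $(\log\sinh u)'\geq1$, we have $|u_1-u_0|\leq|\gamma|/2$. The claim follows from $V\preceq(v_*/v_F)V_F$. \qed

\paragraph{Sharpness in Theorem~\ref{price}.}
Fix $p_a$ and $r_a$, and take $\rho_0<\rho_1$ in Theorem~\ref{zinb}. As $\kappa\to0$, $z_{ak}/\kappa\to w_a\rho_a^k/k$, with $z_{ak}/\kappa\leq w_a\rho_a^k$ for $\kappa\leq1$. Both $v_F$ and $v_*$ diverge while $v_0$ is fixed. The ratio of the two variance bounds for $\alpha$ thus has the same limit as $v_F/v_*$. Letting next $\rho_1\to1$, that limit tends to
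\[
\sum_{k\geq2}\frac{\rho_0^k}{k}\,\frac{w_1}{w_0\rho_0^k+w_1}\Big/\sum_{k\geq2}\frac{\rho_0^k}{k}.
\]
The numerator differs from $\varpi$ times the denominator by at most a constant times $\sum_{k\geq1}\rho_0^k(1-\rho_0^k)/k=\log(1+\rho_0)$. The denominator diverges as $\rho_0\to1$, so the ratio tends to $\varpi$. \qed

\section{Two Lemmas on Weighted Polynomials}
\label{appC}

Let $W(x)=\max(1,x)^{-m}$. The two lemmas show that $\tau(R)m$ is a critical degree for this weight on $[0,R]$.

Let $G_s$ be the Green function of $\mathbb C\setminus[0,s]$ with pole at infinity. It is continuous on $\mathbb C$, zero on $[0,s]$, harmonic elsewhere, and equal to $\log|z|+O(1)$ at infinity. For real $x>s$,
\[
G_s(x)=\arccosh(2x/s-1)=\int_s^x\{u(u-s)\}^{-1/2}\,du .
\]
We have $\tau'(s)=1/\{\pi s(s-1)^{1/2}\}$ and $\int_1^us^{-1}\{(s-1)(u-s)\}^{-1/2}ds=\pi u^{-1/2}$. Exchanging the order of integration gives
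\begin{equation}
\label{abel}
\int_1^\infty G_s(x)\,d\tau(s)=\log\max(1,x),\qquad x\geq0 .
\end{equation}
This is an explicit case of the representation of an external field by Green functions due to \citet{buyarov}.

\begin{lemma}
\label{approx}
Let $1<R<\infty$ and $\tau(R)<\sigma<1$. There is $c>0$ such that, for all large $m$, some polynomial $P$ of degree at most $\sigma m$ satisfies $P(0)=0$ and
\[
|P(x)-x^m|\leq e^{-cm}\max(1,x)^m,\qquad0\leq x\leq R.
\]
\end{lemma}

\begin{proof}
Choose $R'>R$ and $\eta>0$ with $\tau(R')+\eta<\sigma$, and put $c_0=\eta G_R(R')>0$. For $x\leq R'$, only $s\leq R'$ contributes to \eqref{abel}. The integrand is jointly continuous, so there are $s_1,\dots,s_J\in[1,R']$ and $t_i>0$ with $\sum_it_i=\tau(R')$ and
\[
\Big|\sum_it_iG_{s_i}(x)-\log\max(1,x)\Big|\leq c_0/4,\qquad0\leq x\leq R'.
\]
With $\mathsf T_k$ the Chebyshev polynomial of degree $k$, set
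\[
\Omega(x)=\mathsf T_{\lceil\eta m\rceil}(2x/R-1)\prod_{i=1}^J\mathsf T_{\lceil t_im\rceil}(2x/s_i-1).
\]
For large $m$ its degree is at most $\sigma m$, and its zeros lie in $(0,R')$. The quantity $|\mathsf T_k(2x/s-1)|$ is at most $e^{kG_s(x)}$ for $x\geq0$, and at least half of this for $x\geq s$. So, with $C$ free of $m$,
\[
|\Omega(x)|\leq Ce^{c_0m/4}\max(1,x)^m\quad(0\leq x\leq R),\qquad
\Omega(R')\geq C^{-1}e^{3c_0m/4}(R')^m .
\]
Let $P_0$ be the remainder of $x^m$ on division by $\Omega$. Hermite's interpolation formula gives
\[
x^m-P_0(x)=\frac1{2\pi\mathrm i}\oint_{|z|=R'}\frac{\Omega(x)\,z^m}{\Omega(z)(z-x)}\,dz,\qquad0\leq x\leq R.
\]
On the circle, $|\Omega(z)|\geq\Omega(R')$ because the zeros lie in $(0,R')$. Therefore
\[
|x^m-P_0(x)|\leq\frac{C^2R'}{R'-R}\,e^{-c_0m/2}\max(1,x)^m .
\]
Take $P=P_0-P_0(0)$ and any $c\in(0,c_0/2)$.
\end{proof}

\begin{lemma}
\label{decay}
Let $1<R<\infty$ and $0<\sigma<\tau(R)$. There are $R_1\in(1,R)$ and $c>0$ such that, for all large $m$, every polynomial $Q$ of degree at most $\sigma m$ satisfies
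\[
|Q(x)|W(x)\leq e^{-cm}\int_0^R|Q|W,\qquad x\geq R_1 .
\]
\end{lemma}

\begin{proof}
Define $R_0<R$ by $\tau(R_0)=\sigma$, and take $R_1\in(R_0,R)$. The function $H(z)=\int_1^{R_0}G_s(z)\,d\tau(s)$ is continuous, harmonic off $[0,R_0]$, and equal to $\sigma\log|z|+O(1)$ at infinity. By \eqref{abel}, $e^{-mH}=W$ on $[0,R_0]$.

The function $\log|Q|-mH$ is subharmonic off $[0,R_0]$ and bounded above, including at infinity. The maximum principle gives $|Q|e^{-mH}\leq\max_{[0,R_0]}|Q|W$ everywhere. For $x\geq R_1$, \eqref{abel} gives $H(x)\leq\log x-c_1$, where $c_1=\int_{R_0}^{R_1}G_s(R_1)\,d\tau(s)>0$. Hence
\[
|Q(x)|W(x)\leq e^{-c_1m}\max_{[0,R_0]}|Q|W,\qquad x\geq R_1 .
\]

For $u\in[0,R_0]$, the interval $I=[u,u+1/m]$ lies in $[0,R]$ when $m$ is large, and $W\geq W(u)/e$ on $I$. Expanding $Q$ in Legendre polynomials on $I$ gives $|Q(u)|\leq m(m+1)^2\int_I|Q|$. So the maximum above is at most $em(m+1)^2\int_0^R|Q|W$. Take any $c\in(0,c_1)$.
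\end{proof}

\section{Proof of Theorem~\ref{minimax}}
\label{appD}

Fix $\epsilon\in(0,1)$. All order symbols are uniform over $\mathcal P_N$. Estimators are projected onto $[-\bar\gamma,\bar\gamma]$ and set to zero when undefined. An event of probability $O(1/\log N)$ then contributes $o(1/k_N)$ to the risk, and we call such an event \emph{negligible}. In particular we may work on the event in Assumption~\ref{class}(iii). The compensator of $\sum_jX_j$ means $\sum_j\E(X_j\mid\F_j)$.

\paragraph{Step 1: the factorial moment estimator.}
Let $k=\lfloor(1-\epsilon)k_N\rfloor$, so that $k^k\leq N^{1-\epsilon}$ and $C^k=N^{o(1)}$ for each fixed $C$. The compensator of $S_{ak}$ is $\bar S_a=\sum_jw_{aj}(\lambda_je^{a\gamma})^k$. By (ii) and (iii),
\[
\Gamma^{-1}e^{k\gamma}\leq\bar S_1/\bar S_0\leq\Gamma e^{k\gamma},\qquad\bar S_a\geq N^{1-o(1)} .
\]

Define $c>0$ by $e^{\bar\gamma}(e^c-1)=\nu$. Then $\E e^{cY_j}\leq C_0$ by (i) and (iv). With $y_N=(6/c)\log N$, we have $\Pr(Y_j>y_N)\leq C_0N^{-6}$. Also $\E Y_j^{2k}\leq C_0(2k)!/c^{2k}\leq N^2$ for large $N$. The Cauchy--Schwarz inequality gives
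\[
\E\sum_j(Y_j)_k\one(Y_j>y_N)=O(1/N).
\]
Outside a negligible event, removing the counts above $y_N$ thus changes $S_{ak}$ and its compensator by at most one.

Put $X_j=\one(A_j=a,\,Y_j\leq y_N)(Y_j)_k/y_N^k\in[0,1]$. Let $X$ be the sum of the $X_j$ and $\bar X$ its compensator. By convexity, $\E(e^{tX_j}\mid\F_j)\leq\exp\{(e^t-1)\E(X_j\mid\F_j)\}$, so $\E\exp\{tX-(e^t-1)\bar X\}\leq1$ for every real $t$. Markov's inequality at $t=\pm1/\log N$ gives
\[
|X-\bar X|\leq\bar X/\log N+\log^2N
\]
with probability at least $1-2/N$. Since $y_N^k=N^{1-\epsilon+o(1)}$, we have $\bar X\geq N^{\epsilon-o(1)}$.

Outside a negligible event we conclude that $S_{ak}/\bar S_a=1+o(1)$, and hence
\[
|\widehat\gamma_{\mathrm{fac}}-\gamma|\leq\{\log\Gamma+o(1)\}/k .
\]
Letting $\epsilon\to0$ proves the upper bound for $\lambda_+=\infty$.

\paragraph{Step 2: extrapolation when $\lambda_+<\infty$.}
Put $R=e^{2\epsilon}\lambda_+/\lambda_-$, fix $\sigma\in(\tau(R),1)$, and let $m=\lfloor k/\sigma\rfloor$. Let $P(x)=\sum_{i=1}^k\beta_ix^i$ be the polynomial of Lemma~\ref{approx}. Let $g$ be a point of $\epsilon\mathbb Z$ nearest to $\widehat\gamma_{\mathrm{fac}}$, and set $b_0=\lambda_-$ and $b_1=\lambda_-e^{g-\epsilon}$. Define
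\begin{equation}
\label{ext}
\widehat\gamma_{\mathrm{ext}}=\frac1m\log\frac{b_1^m\widehat\Phi_1}{b_0^m\widehat\Phi_0},\qquad
\widehat\Phi_a=\sum_{i=1}^k\beta_ib_a^{-i}S_{ai}.
\end{equation}
By Step 1, $|g-\gamma|\leq\epsilon$ outside a negligible event. At most three grid points satisfy this, so by a union bound we may treat $g$ as fixed.

The numbers $x_{aj}=\lambda_je^{a\gamma}/b_a$ lie in $[0,R]$, and $x_{aj}\geq1$ whenever $\lambda_j\geq\lambda_-$. Put $\Phi_a=\sum_jw_{aj}x_{aj}^m$. By (ii) and (iii),
\[
\Gamma^{-1}e^{m\gamma}\leq\frac{b_1^m\Phi_1}{b_0^m\Phi_0}\leq\Gamma e^{m\gamma},\qquad\Phi_a\geq\delta N/\Gamma .
\]
The compensator of $\widehat\Phi_a$ is $\sum_jw_{aj}P(x_{aj})$. By Lemma~\ref{approx} it differs from $\Phi_a$ by at most $e^{-cm}(N+\Phi_a)=o(\Phi_a)$.

It remains to bound the noise. As $|P|\leq2$ on $[0,1]$, expansion in shifted Chebyshev polynomials gives $|\beta_i|\leq C^k$. A Poisson variable with bounded mean $\lambda$ satisfies
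\[
\E\{(Y)_i^2\}=\sum_{l=0}^i\binom il^2l!\,\lambda^{2i-l}\leq C^kk!,\qquad i\leq k.
\]
Each record's contribution to $\widehat\Phi_a$ thus has second moment at most $N^{1-\epsilon+o(1)}$. By orthogonality of martingale increments and Chebyshev's inequality, $\widehat\Phi_a$ is within $N^{1-\epsilon/4}$ of its compensator, except with probability at most $N^{-\epsilon/2+o(1)}$.

Outside a negligible event, $\widehat\Phi_a/\Phi_a=1+o(1)$ and $|\widehat\gamma_{\mathrm{ext}}-\gamma|\leq\{\log\Gamma+o(1)\}/m$. The upper limit of the normalized risk is at most $\sigma(1-\epsilon)^{-1}\log\Gamma$. Let $\sigma\downarrow\tau(R)$ and then $\epsilon\to0$.

\paragraph{Step 3: construction for the lower bound.}
Fix $b>\lambda_-$ with $e^{\nu b}<C_0$, a finite $R>1$ with $bR\leq\lambda_+$, and $\sigma\in(0,\tau(R))$. Now put
\[
k=\lceil(1+\epsilon)k_N\rceil,\qquad d=\lceil k^{1/2}\rceil,\qquad
m=\lceil(k+d)/\sigma\rceil,\qquad\Delta=(1-\epsilon)(\log\Gamma)/m .
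\]
Let $f(x)$ be proportional to $x^dW(x)$ on $(0,\infty)$, normalized so that $\int_0^Rf=1$. On $[0,R]$ this density converges weakly to the point mass at one.

Take $\gamma\in\{-\Delta,\Delta\}$. As a function of $\log x$, the quantity $\log\{xf(x)\}$ has slope $d+1$ or $d+1-m$. It is therefore $m$-Lipschitz, and
\[
\omega_0(x)=e^\gamma f(e^\gamma x)/f(x)\in[\Gamma^{-(1-\epsilon)},\Gamma^{1-\epsilon}].
\]
For a polynomial $Q$ of degree at most $k$, a change of variable gives
\[
\int_0^RQ(e^{-\gamma}x)f(x)\,dx=\int_0^RQ\,\omega_0f+\mathcal L(Q),\qquad
\mathcal L(Q)=\int_R^{Re^{-\gamma}}Q\,\omega_0f .
\]
For large $N$ the last interval lies in $[R_1,\infty)$ and has length at most $R$. Lemma~\ref{decay}, applied to $x^dQ(x)$, gives $|\mathcal L(Q)|\leq\Gamma Re^{-cm}\int_0^R|Q|f$.

By the Hahn--Banach theorem and $L_1$--$L_\infty$ duality, there is a function $\omega_1$ with $|\omega_1|\leq\Gamma Re^{-cm}$ and $\mathcal L(Q)=\int_0^RQ\,\omega_1f$ for all such $Q$. For large $N$, the sum $\omega=\omega_0+\omega_1$ takes values in $[\Gamma^{-1},\Gamma]$. Choosing $Q(x)=(e^\gamma x)^i$ gives
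\begin{equation}
\label{match}
\int_0^R(e^\gamma x)^i\omega(x)f(x)\,dx=\int_0^Rx^if(x)\,dx,\qquad i=0,\dots,k.
\end{equation}

Define a law $P_\gamma$ with independent records as follows. Draw a hidden state $X_j$ from $(1+\omega)f/2$ on $[0,R]$, which is a density by \eqref{match} with $i=0$. For a fixed $r\in(2\delta,1)$, set
\[
\lambda_j=bX_j,\qquad p_{1j}=\frac{\omega(X_j)}{1+\omega(X_j)},\qquad r_{0j}=r_{1j}=r,
\]
and generate $Y_j$ as in (i). Condition (ii) holds since $w_{1j}/w_{0j}=\omega(X_j)$. The density of $X_j$ is at most $\Gamma f$, so $X_j\to1$ in probability. Hence $\E e^{\nu\lambda_j}\to e^{\nu b}<C_0$, which gives (iv). Finally,
\[
\E\{w_{0j}\one(\lambda_j\geq\lambda_-)\}=\frac r2\int_{\lambda_-/b}^Rf\ \longrightarrow\ \frac r2>\delta,
\]
so Hoeffding's inequality gives (iii). Thus $P_\Delta,P_{-\Delta}\in\mathcal P_N$ for large $N$.

\paragraph{Step 4: the two laws cannot be distinguished.}
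Under both laws $A_j$ is $\mathrm{Bernoulli}(1/2)$, and the control outcomes have the same distribution. By \eqref{match}, the two distributions of the treated intensity have the same first $k$ moments. Both are supported in $[0,B_0]$, where $B_0=2bR$.

Expanding $e^{-x}x^y/y!$ in powers of $x$ bounds the total variation distance for one record by
\[
\sum_{y+l>k}\frac{B_0^{y+l}}{y!\,l!}=\sum_{i>k}\frac{(2B_0)^i}{i!}=N^{-1-\epsilon+o(1)} .
\]
The distance for all $N$ records is therefore $o(1)$. Since $|\widehat\gamma-\Delta|+|\widehat\gamma+\Delta|\geq2\Delta$, every estimator satisfies
\begin{equation}
\label{twopoint}
\tfrac12\big(\E_{P_\Delta}|\widehat\gamma-\Delta|+\E_{P_{-\Delta}}|\widehat\gamma+\Delta|\big)\geq\{1-o(1)\}\Delta .
\end{equation}
Moreover $k_N\Delta\to\sigma(1-\epsilon)(1+\epsilon)^{-1}\log\Gamma$. Let $\epsilon\to0$, $\sigma\uparrow\tau(R)$, $R\uparrow\lambda_+/b$ and $b\downarrow\lambda_-$. This proves the lower bound. The records are independent, so it holds for every factorization $N=nT$. \qed

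\paragraph{Proof of Remark~\ref{recorded}.}
Give each record an observed label, uniform on $\{1,\dots,J\}$. Let the state be a function of the label that the analyst does not know. Then there is no unmeasured confounding.

Place a prior on this function by drawing its $J$ values independently from $(1+\omega)f/2$. Fix a large $N$ and let $J\to\infty$. By the law of large numbers, the two expectations used in Step 3 to verify (iii) and (iv) converge to their values there. The drawn law thus satisfies Assumption~\ref{class} with prior probability tending to one. The $N$ labels are also distinct with probability tending to one. Given distinct labels, the pairs $(A_j,Y_j)$ have law $P_\gamma$ after averaging over the prior. So \eqref{twopoint} applies to the Bayes risk, and it bounds the minimax risk from below. The upper bound is unchanged. \qed

\end{document}
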